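# Sharp limits of variational predictive resampling in linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational predictive resampling (VPR) turns a mean-field approximation into posterior samples by imputing future data and refitting. Its accuracy has been proved for a Gaussian location model of fixed dimension. We determine how far that guarantee extends to Gaussian linear regression, for VPR with exact updates, bootstrapped covariates and an infinite horizon.

Suppose the noise variance is known and the prior is Gaussian or flat. For every $n\times d$ design of rank $d$, the VPR covariance lies between $\pi^2/6-1$ and $1+(2-\pi^2/6)(d-1)$ times the posterior covariance. Whenever $n\ge d\ge2$, both constants are optimal and the worst-case Kullback–Leibler error is of order $d$. No other way of choosing the mean-field variances from past covariates lowers this order.

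When the noise variance $\sigma^2$ is unknown, resampling can do harm. Take an orthogonal $\pm1$ design, the prior $\sigma^{-2}$ and the ordinary bootstrap. The mean-field approximation is asymptotically exact if $d=o(n)$. VPR intervals for $\sigma^2$ have asymptotically correct coverage if $d=o(n^{3/4})$, but vanishing coverage if $n^{3/4}\ll d\le(1-\epsilon)n$.

## 1 Introduction

Mean-field variational inference (MF-VI) is cheap, but it ignores posterior dependence and can understate a variance by any factor. Battaglia et al. [1] proposed to repair it through predictive resampling [2]. Their method, VPR, simulates an observation from the variational predictive, refits, and repeats. The limiting parameter estimate is one approximate posterior draw.

In a fixed Gaussian location model, they prove that the Kullback–Leibler divergence (KLD) from VPR to the posterior is $O(n^{-2})$ [1, Theorem 3.5]. Their experiments suggest much more. In ill-conditioned linear regressions with only three observations per coefficient, VPR intervals keep close to nominal coverage [1, Section 4.1]. This raises two questions. Is there a guarantee that holds regardless of dimension and conditioning? Can resampling ever spoil a good variational fit?

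We answer both for Gaussian linear regression. With known noise variance, VPR multiplies the worst-case relative variance error of MF-VI, in each direction of error, by exactly

$$\delta:=2-\frac{\pi^2}{6}=0.3550\ldots$$

Table 1 lists the consequences. With unknown noise variance, we give designs on which the KLD of MF-VI tends to zero while the total variation distance of VPR from the posterior tends to one.

| Worst case over designs | MF-VI | VPR |
|---|---|---|
| Smallest variance ratio to the posterior | $0$ | $1-\delta=0.6449\ldots$ |
| Largest variance ratio to the posterior | $d$ | $1+(d-1)\delta$ |
| Average coverage of a 90% interval | $0$ | between $0.797$ and $0.814$ |
| KLD to the posterior | $\infty$ | between $0.041(d-1)$ and $0.9d$ |

*Table 1. Known noise variance, Gaussian or flat prior, rank-$d$ designs, and any fixed $n\ge d\ge2$. Ratios and intervals refer to linear functionals of the coefficients. Entries are infima or suprema.*

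Section 2 sets up the model and the algorithm. Section 3 states the general results and compares them with earlier work. Section 4 gives the extremal examples, and Section 5 discusses what remains open. Proofs are in Appendix A.

## 2 Background

### 2.1 Bayesian linear regression

Let $y_i\sim\mathcal N(x_i^\top\beta,\sigma^2)$ independently for $i=1,\dots,n$. The design $X$ has rows $x_i^\top$ and rank $d$. Except in Sections 3.3 and 4.3, $\sigma^2$ is known and scaled to one, and $\beta$ has a Gaussian prior with precision $P\succeq0$. The case $P=0$ is the flat prior. The posterior is

$$\Pi_{\rm B}=\mathcal N(\mu_n,\Sigma_n),\qquad \Sigma_n^{-1}=\Lambda_n=P+X^\top X .$$

### 2.2 Variational inference

The optimal mean-field approximation is $\mathcal N(\mu_n,S_n)$, where $S_n=\operatorname{diag}(\Lambda_n)^{-1}$. The matrix $S_n^{1/2}\Lambda_nS_n^{1/2}$ is positive definite with trace $d$, so

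$$0\prec S_n\preceq d\,\Sigma_n. \tag{1}$$

### 2.3 Variational predictive resampling

Let $t\ge n$ count observed and imputed data together. Observation $t+1$ uses the covariate $\tilde x_t=x_{i_t}$, and we call $(i_t)_{t\ge n}$ the *stream*. Let $w_{t,i}$ be the multiplicity of row $i$ among the first $t$ observations, so $w_{n,i}=1$. Given the past, $i_t=i$ has probability $1/n$ under the *bootstrap* and $w_{t,i}/t$ under the *Bayesian bootstrap*. The experiments in [1] use the bootstrap.

Put $\Lambda_t=P+\sum_iw_{t,i}x_ix_i^\top$, with $\mu_t,\Sigma_t,S_t$ defined accordingly, and set

$$\ell_t=\tilde x_t^\top\Sigma_t\tilde x_t,\qquad \tilde\ell_t=\tilde x_t^\top S_t\tilde x_t,\qquad K_t=\Sigma_{t+1}\tilde x_t .$$

VPR draws the next response from $\mathcal N(\tilde x_t^\top\mu_t,1+\tilde\ell_t)$. The mean $\mu_t$ then moves by $K_t$ times the residual. By the Sherman–Morrison formula, $\Sigma_t-\Sigma_{t+1}=(1+\ell_t)K_tK_t^\top$. Hence, given the stream, $\lim_t\mu_t$ has law $\mathcal N(\mu_n,V)$, where

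$$V=\sum_{t\ge n}(1+\tilde\ell_t)K_tK_t^\top,\qquad\text{whereas}\qquad \Sigma_n=\sum_{t\ge n}(1+\ell_t)K_tK_t^\top. \tag{2}$$

The first series converges by (1), applied at each $t$. Such representations appear in [1, Appendix A.7] and [3, Proposition 2]. The least squares estimator has the same limit as $\mu_t$.

We write $\Pi_\infty$ for the law of this limit with the stream averaged out. Its covariance is $\mathbb EV$. An implementation that shares one stream across all paths targets $\mathcal N(\mu_n,V)$ instead. All expectations condition on the observed data.

## 3 Accuracy of variational predictive resampling

### 3.1 A sharp covariance bound

**Theorem 3.1.** *For every design of rank $d$, every $P\succeq0$ and either bootstrap,*

$$(1-\delta)\,\Sigma_n\ \preceq\ \mathbb EV\ \preceq\ \bigl(1+(d-1)\delta\bigr)\Sigma_n .$$

*For each $n\ge d\ge2$, neither constant can be improved.*

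The proof controls the plug-in covariance $U=\sum_{t\ge n}K_tK_t^\top$, which results from ignoring parameter uncertainty in the predictive. An observed row has leverage at most one, so $\ell_t\le1$. Thus (2) gives

$$\tfrac12\Sigma_n\preceq U\preceq\Sigma_n,\qquad U\preceq V. \tag{3}$$

The constant $1/2$ cannot be improved stream by stream (Proposition 4.1), so the theorem must use the randomness of the stream. We let the multiplicities evolve as independent birth processes. Each row can then be compared with the one-observation problem, in which $U/\Sigma_n=\sum_{k\ge2}k^{-2}$.

**Corollary 3.2.** *In the same setting, fix $v\ne0$ and form the equal-tailed 90% interval for $v^\top\beta$ under $\mathcal N(\mu_n,V)$. Its posterior probability is at least $0.755$ almost surely, and at least $0.797$ on average over the stream. For the flat prior, the same bounds hold for frequentist coverage.*

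### 3.2 A lower bound for every diagonal rule

One might try to improve VPR by tempering the variational posterior, or by fitting it under another divergence. Define a *diagonal rule* to be the procedure of Section 2.3 with $S_t$ replaced by any diagonal positive semidefinite matrix chosen from the observed data and $i_n,\dots,i_{t-1}$. We require only that $V$ be finite almost surely. This class includes using the exact marginal posterior variances, and any tuning to the design.

**Theorem 3.3.** *The following hold under either bootstrap.*

*(i) For every design of rank $d$ and every $P\succeq0$, VPR satisfies*

$$\operatorname{KL}[\Pi_\infty\,\|\,\Pi_{\rm B}]\le\mathbb E\operatorname{KL}[\mathcal N(\mu_n,V)\,\|\,\Pi_{\rm B}]\le0.9\,d .$$

*(ii) For each $n\ge d\ge2$ there is a design on which, with the flat prior, every diagonal rule has*

$$\operatorname{KL}[\Pi_\infty\,\|\,\Pi_{\rm B}]\ge0.041\,(d-1).$$

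So VPR is minimax among diagonal rules up to an absolute constant. For none of these rules does the worst-case error vanish as $n\to\infty$.

### 3.3 Unknown noise variance

Now give $(\beta,\sigma^2)$ the prior density $\sigma^{-2}$, so that $P=0$. Let the variational family factorise over $\beta_1,\dots,\beta_d,\sigma^2$. Let $\hat\beta_t$ be the least squares estimate and $\hat\sigma_t^2=\mathrm{RSS}_t/(t-d)$, where $\mathrm{RSS}_t$ is the residual sum of squares. Assume $\mathrm{RSS}_n>0$. The variational optimum, derived in Appendix A.5, is

$$q_t=\mathcal N(\hat\beta_t,\hat\sigma_t^2S_t)\otimes\operatorname{InvGamma}(t/2,\ t\hat\sigma_t^2/2). \tag{4}$$

VPR imputes from the predictive of $q_t$ and returns $\sigma_\infty^2=\lim_t\mathrm{RSS}_t/t$. The law of $\sigma_\infty^2/\hat\sigma_n^2$ depends only on $X$. Define the exact and mean-field leverages by

$$h_i=x_i^\top(X^\top X)^{-1}x_i,\qquad \tilde h_i=\sum_jp_{ij},\qquad p_{ij}=\frac{x_{ij}^2}{\sum_kx_{kj}^2},$$

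and let $\eta=\max_i\max(h_i,\tilde h_i)$. Both sets of leverages sum to $d$, so $\eta\ge d/n$.

**Theorem 3.4.** *Use the ordinary bootstrap, and suppose $n\ge10$ and $\eta\le1/2$. Then $\sigma^2_\infty\in(0,\infty)$ exists almost surely, and*

$$\log\frac{\sigma_\infty^2}{\hat\sigma_n^2}=B(X)+\sqrt{\frac2n}\,Z+R,\qquad B(X)=\frac1{6n}\sum_{i=1}^n\Bigl(2h_i^2-3h_i\tilde h_i+\sum_{j=1}^dp_{ij}^2\Bigr).$$

*Here $\mathbb EZ^2\le C$ and $\mathbb E|R|\le C(\eta^{5/2}+\eta n^{-1/2}+n^{-1})$ for an absolute constant $C$. Along any sequence of designs with $\eta\to0$, $Z$ converges in law to $\mathcal N(0,1)$.*

The terms of first order in the leverages cancel because $\sum_i h_i=\sum_i\tilde h_i$. The second-order terms accumulate in the residual sum of squares. Section 4.3 shows that they can exceed the posterior standard deviation even when MF-VI is accurate.

### 3.4 Positioning in the literature

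Apart from [1], the closest work is that of Agnoletto, Rigon and Dunson [3]. They study resampling by recursive least squares with a general predictive variance. They obtain the covariance series, the inequality $U\preceq\Sigma_n$, and asymptotic agreement with $\Sigma_n$ in fixed dimension. Tails of $\sum k^{-2}$ already describe plug-in resampling of a normal mean [4, 5]. Theorem 3.1 shows that this scalar case is extremal among all designs and Gaussian priors. Sun and Fong [6] study how predictive resampling depends on the covariate distribution.

Odgers et al. [7] show that mean-field predictives in regression can have too much variance as well as too little. Margossian, Pillaud-Vivien and Saul [8] prove that a factorised Gaussian cannot match several measures of uncertainty at once. Both concern a single variational fit. Theorem 3.3(ii) concerns an infinite sequence of fits, whose output need not factorise.

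Wang, Fong and Frazier [9] obtain miscalibration from predictives whose large-sample limit is misspecified. In Section 4.3 the model is correct, and the initial fit can be asymptotically exact. El Karoui and Purdom [10] showed that bootstrap weights distort high-dimensional regression in the frequentist setting.

Our tools are classical: leave-one-out identities, the continuous-time embedding of urns [11], electrical networks [12] and the Efron–Stein inequality [13].

## 4 Examples

### 4.1 Nearly collinear columns

Let $X(a)$ have rows $e_1,\dots,e_{d-1}$, followed by $k=n-d+1$ copies of $a\mathbf 1$, and take the flat prior. For $d=2$ and $a=1$, this is a two-group comparison with an intercept and a single control unit.

Use the coordinates $\vartheta=(\beta_1,\dots,\beta_{d-1},a\mathbf 1^\top\beta)$, and let $W_t$ be the total multiplicity of the last $k$ rows. The posterior precision of $\vartheta$ is $\operatorname{diag}(w_{t,1},\dots,w_{t,d-1},W_t)$, so each imputation moves one coordinate. For $j<d$ we have $(\Sigma_n)_{jj}=1$ and

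$$V_{jj}=\sum_{t:\,i_t=j}\frac{1+(S_t)_{jj}}{(w_{t,j}+1)^2}=1-\delta+\sum_{t:\,i_t=j}\frac{(S_t)_{jj}}{(w_{t,j}+1)^2}. \tag{5}$$

For VPR, $(S_t)_{jj}\le1/(a^2k)$. Hence $V_{jj}\to1-\delta$ uniformly over streams as $a^2k\to\infty$. The coverage of the 90% interval tends to $0.813\ldots$, while the MF-VI variance tends to zero. Taking $a=1$ shows that the error persists for $0/1$ covariates as $n\to\infty$ with $d$ fixed.

For the upper constant, take $k=1$ and append zero rows if $n>d$. When the row $a\mathbf 1$ is drawn, $\tilde\ell_t$ increases to $d/W_t$ as $a\to\infty$. The posterior variance of $\vartheta_d$ is one, and its MF-VI variance tends to $d$. Its VPR variance increases to

$$\sum_{m\ge1}\frac{1+d/m}{(m+1)^2}=1+(d-1)\delta .$$

This proves the sharpness claims in Theorem 3.1.

### 4.2 An unfavourable stream

**Proposition 4.1.** *For every $\epsilon>0$ there are a design, a vector $v\neq0$ and a finite initial segment of the stream with the following property. Under the flat prior, every stream beginning with that segment has*

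$$v^\top Vv\le(\tfrac12+\epsilon)\,v^\top\Sigma_nv.$$

The design is built from nested Wheatstone bridges, and its dimension grows as $\epsilon\to0$. The segment has positive probability under both bootstraps. The best dimension-free lower constant is therefore $1/2$ almost surely and $\pi^2/6-1$ on average.

### 4.3 Orthogonal two-level designs

Let $X\in\{-1,1\}^{n\times d}$ satisfy $X^\top X=nI$. Any $d$ columns of a Hadamard matrix will do. These designs favour MF-VI, because the coefficients are independent a posteriori given $\sigma^2$. Here $h_i=\tilde h_i=d/n$ and

$$B(X)=-\frac{d(d-1)}{6n^2}.$$

**Theorem 4.2.** *Consider such designs in the model of Section 3.3, with the ordinary bootstrap. Let $n\to\infty$ and $d/n\to\gamma\in[0,1)$.*

*(i) The KLD from $q_n$ to the joint posterior tends to $-\frac12\log(1-\gamma)$. In particular, it vanishes if $d=o(n)$.*

*(ii) Suppose $d/n^{3/4}\to\omega<\infty$. Then $\sqrt{n/2}\,\log(\sigma^2/\hat\sigma_n^2)$ converges in law to $\mathcal N(0,1)$ under the posterior, and to $\mathcal N\bigl(-\omega^2/(6\sqrt2),\,1\bigr)$ under VPR.*

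*(iii) Suppose $d/n^{3/4}\to\infty$. Then the total variation distance between the VPR and posterior laws of $\sigma^2$ tends to one. Equal-tailed VPR intervals for $\sigma^2$ of any fixed level have frequentist coverage tending to zero.*

*(iv) If $\gamma>0$, there is $\epsilon>0$ such that $\sigma_\infty^2\le(1-\epsilon)\hat\sigma_n^2$ with probability tending to one.*

For $n^{3/4}\ll d\ll n$, VPR thus turns an asymptotically exact approximation into an asymptotically singular one. When $d/n\to\gamma\in(0,1)$, it is inconsistent for $\sigma^2$, although MF-VI is consistent.

## 5 Discussion

In regression with known noise variance, VPR has a guarantee that MF-VI lacks. No dimension or conditioning can make its covariance fall more than 35.6% below the posterior covariance in any direction. That loss is approached at every sample size, and retuning the diagonal variances cannot remove the worst-case KLD. With unknown noise variance, small predictive errors accumulate and can outweigh the error of the original fit.

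We have analysed exact updates and an infinite horizon, so optimisation and truncation errors are not covered. The constants in Theorem 3.3 do not match, and we have no analogue of Theorem 3.1 for logistic regression.

The threshold $n^{3/4}$ is proved only for the ordinary bootstrap. Under the Bayesian bootstrap with $P=0$, both $\ell_t$ and $\tilde\ell_t$ have conditional mean exactly $d/t$. This suggests that it tolerates larger $d$, and its threshold remains open.

## A Proofs

### A.1 Proof of Theorem 3.1

Sharpness was shown in Section 4.1. For the bounds, it suffices to prove

$$\mathbb EU\succeq(1-\delta)\Sigma_n. \tag{6}$$

Indeed, (1) gives $0\le\tilde\ell_t\le d\,\ell_t$. By (2), $U\preceq V\preceq\Sigma_n+(d-1)(\Sigma_n-U)$.

**Continuous time.** Let $w_1(\tau),\dots,w_n(\tau)$ be independent birth processes started at one, with jump rate $\lambda(k)$ in state $k$. The order of their jumps is the bootstrap stream if $\lambda(k)=1$, and the Bayesian bootstrap stream if $\lambda(k)=k$. Let $\mathsf w=\mathsf w(\tau)$ be one such process. Its law is shifted Poisson or geometric, and in both cases has monotone likelihood ratio in $\tau$. Each state is left exactly once, so

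$$\int_0^\infty\lambda(k)\Pr(\mathsf w(\tau)=k)\,d\tau=1,\qquad k\geq 1. \tag{7}$$

**Isolating one row.** Fix $v$. For a vector $w$ of multiplicities, put

$$\Lambda(w)=P+\sum_iw_ix_ix_i^\top,\qquad f(w)=v^\top\Lambda(w)^{-1}v,\qquad u_i(w)=x_i^\top\Lambda(w)^{-1}v .$$

Zero rows contribute nothing and are omitted. Let $w^{(i)}$ be $w$ with its $i$th entry reset to one, and define

$$H_i=x_i^\top\Lambda(w^{(i)})^{-1}x_i\in(0,1],\qquad b_i=H_i^{-1}-1\ge0,\qquad g_i=u_i(w^{(i)})/H_i .$$

The Sherman–Morrison formula gives

$$u_i(w)=\frac{g_i}{w_i+b_i},\qquad f(w)-f(w+e_i)=\frac{g_i^2}{(w_i+b_i)(w_i+b_i+1)} .$$

At each time $\tau$, the pair $(g_i,b_i)$ is a function of the other processes. It is therefore independent of $w_i(\tau)$.

A jump of $w_i$ adds $u_i(w+e_i)^2$ to $v^\top Uv$. Compensating the jumps gives $\mathbb E\,v^\top Uv=\int_0^\infty\nu(\tau)\,d\tau$, where, with $F(\tau)=\mathbb Ef(w(\tau))$,

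$$\nu=\sum_i\mathbb E\frac{\lambda(w_i)g_i^2}{(w_i+b_i+1)^2},\qquad -F'=\sum_i\mathbb E\frac{\lambda(w_i)g_i^2}{(w_i+b_i)(w_i+b_i+1)} . \tag{8}$$

Since $f=v^\top\Lambda^{-1}\Lambda\Lambda^{-1}v$ and $P\succeq0$, we also have

$$F\ge\sum_i\mathbb E\,w_iu_i^2=\sum_i\mathbb E\frac{w_ig_i^2}{(w_i+b_i)^2}. \tag{9}$$

As $\lambda(k)\le k$, both sums in (8) are at most $F(0)=v^\top\Sigma_nv$. Also, $F(\infty)=0$ by bounded convergence.

**The comparison function.** For the one-observation problem, define

$$F_0=\mathbb E\frac1{\mathsf w},\qquad \nu_0=\mathbb E\frac{\lambda(\mathsf w)}{(\mathsf w+1)^2},\qquad J(\tau)=\frac1{F_0(\tau)}\int_\tau^\infty\nu_0 .$$

By (7), $J(0)=\sum_{k\ge1}(k+1)^{-2}=1-\delta$.

We have $-F_0'=\mathbb E[\lambda(\mathsf w)/(\mathsf w(\mathsf w+1))]$. So $\nu_0/(-F_0')$ is the mean of $k/(k+1)$ under weights proportional to $\Pr(\mathsf w=k)\lambda(k)/(k(k+1))$. This ratio is at most one. By the monotone likelihood ratio, it is nondecreasing in $\tau$.

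Now $J(\tau)$ is an average of this ratio over $[\tau,\infty)$, with weight $-F_0'/F_0(\tau)$. Thus $\nu_0/(-F_0')\le J\le1$. Differentiating $JF_0$ gives

$$\nu_0+JF_0'+J'F_0=0,\qquad\text{and hence}\qquad J'\ge0. \tag{10}$$

**A scalar inequality.** Fix $\tau$. For $b\ge0$ and $k\ge1$, let $r=(k+b)/(k+b+1)$ and define

$$\phi_b(k)=r^2-Jr+J'\frac{k}{\lambda(k)},\qquad \Psi(b)=\mathbb E\Bigl[\frac{\lambda(\mathsf w)}{(\mathsf w+b)^2}\phi_b(\mathsf w)\Bigr].$$

We claim that $\Psi(b)\ge0$. Since $J\le1$, the map $r\mapsto r^2-Jr$ is nondecreasing for $r\ge1/2$. Hence $\phi_b\ge\phi_0$. Since $J'\ge0$ and $k/\lambda(k)$ is nondecreasing, $\phi_0$ is nondecreasing in $k$.

Equation (10) says that $\Psi(0)=0$. Equivalently, $\phi_0$ has mean zero under the law proportional to $\Pr(\mathsf w=k)\lambda(k)/k^2$. Two nondecreasing functions of one random variable have nonnegative covariance. Applying this under that law gives

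$$\Psi(b)\ge\mathbb E\Bigl[\frac{\lambda(\mathsf w)}{\mathsf w^2}\Bigl(\frac{\mathsf w}{\mathsf w+b}\Bigr)^2\phi_0(\mathsf w)\Bigr]\ge0 .$$

**Conclusion.** Combine (8), (9), $J'\ge0$ and the independence of $w_i$ from $(g_i,b_i)$:

$$\nu+(JF)'\ \ge\ \sum_i\mathbb E\bigl[g_i^2\,\Psi(b_i)\bigr]\ \ge\ 0 .$$

Integrating over $\tau$ gives $\mathbb E\,v^\top Uv\ge J(0)F(0)$, which is (6). ∎

### A.2 Proof of Corollary 3.2

Let $\psi(\rho)=2\Phi(z\sqrt\rho)-1$, where $z=\Phi^{-1}(0.95)$. The posterior probability of the interval is $\psi(v^\top Vv/v^\top\Sigma_nv)$. For the flat prior this is also its coverage given the stream, because $\mu_n-\beta\sim\mathcal N(0,\Sigma_n)$ under repeated sampling.

By (3), this probability is at least $\psi(\rho)$, where $\rho=v^\top Uv/v^\top\Sigma_nv\in[1/2,1]$. We have $\psi(1/2)=0.7552\ldots$. The function $\psi$ is concave, so it lies above its chord on $[1/2,1]$. Then (6) gives

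$$\mathbb E\psi(\rho)\ge0.9-2\delta\,\bigl(0.9-\psi(1/2)\bigr)>0.797 .\qquad∎$$

### A.3 Proof of Theorem 3.3

Write $\varphi(x)=x-1-\log x$.

**Upper bound.** The first inequality is convexity of the KLD. Let $\rho_1,\dots,\rho_d\in[1/2,1]$ be the eigenvalues of $\Lambda_nU$. Since $\det V\ge\det U$,

$$2\operatorname{KL}[\mathcal N(\mu_n,V)\,\|\,\Pi_{\rm B}]\le\operatorname{tr}\bigl(\Lambda_n(V-U)\bigr)+\sum_j\varphi(\rho_j).$$

Convexity gives $\varphi(\rho)\le(2\log2-1)(1-\rho)$ on $[1/2,1]$. By (6), the last sum has mean at most $(2\log2-1)\delta d$.

The trace equals $\sum_t\tilde\ell_t\,K_t^\top\Lambda_nK_t$. Suppose $i_t=i$, and take $p_{ij}$ as in Section 3.3. Then

$$K_t^\top\Lambda_nK_t\le x_i^\top\Sigma_{t+1}x_i\le\frac1{w_{t,i}},\qquad \tilde\ell_t\le\sum_j\frac{p_{ij}}{\sum_kp_{kj}w_{t,k}}\le\sum_{j,k}\frac{p_{ij}p_{kj}}{w_{t,k}},$$

where the last step is Jensen's inequality.

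In continuous time, $\mathbb E[\lambda(w_i)/(w_iw_k)]\le\mathbb E[\lambda(\mathsf w)/\mathsf w^2]$. This is Cauchy–Schwarz for the bootstrap and an equality for the Bayesian bootstrap. By (7), the right side integrates to $\pi^2/6$. Since $\sum_{i,j,k}p_{ij}p_{kj}=d$, the trace has mean at most $\pi^2d/6$. Finally, $\frac12\bigl(\pi^2/6+(2\log2-1)\delta\bigr)<0.9$.

**Lower bound.** Fix $n$ and $d$. Suppose that along a sequence $a\to\infty$, each design $X(a)$ admits a diagonal rule with KLD below $0.041(d-1)$.

Given the stream, the limiting coordinates of $\vartheta$ are independent Gaussians. For $j<d$, (5) gives the variance $1-\delta+M_j$, where $M_j$ denotes the last sum in (5). The variance of $\vartheta_d$ is at least $a^2M_*$, where

$$M_*=\sum_{t:\,i_t\ge d}\frac{\operatorname{tr}S_t}{(W_t+1)^2}.$$

By the variational formula for the KLD, every law $Q$ on $\mathbb R$ satisfies $\mathbb E_Q[x^2]/4\le\operatorname{KL}[Q\,\|\,\mathcal N(0,1)]+\frac12\log2$. The variance of $\vartheta_d$ under $\Pi_\infty$ is therefore bounded along the sequence. Hence $\mathbb EM_*=O(a^{-2})$.

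For $j<d$, define

$$\Gamma_t=\frac{\Pr(i_t=j\mid i_n,\dots,i_{t-1})}{\Pr(i_t\ge d\mid i_n,\dots,i_{t-1})}\cdot\frac{(W_t+1)^2}{(w_{t,j}+1)^2}.$$

Under either bootstrap, the proportions $w_{t,i}/t$ have positive limits almost surely. So $\sup_t\Gamma_t$ is finite, and its law depends on neither $a$ nor the rule. As $S_t$ is chosen before $i_t$, for every $A>0$,

$$\mathbb E\sum_{t:\,i_t=j}\mathbf 1\{\Gamma_t\le A\}\frac{(S_t)_{jj}}{(w_{t,j}+1)^2}\le A\,\mathbb EM_* .$$

It follows that $\Pr(M_j>\epsilon)\le\Pr(\sup_t\Gamma_t>A)+A\,\mathbb EM_*/\epsilon$. Letting $a\to\infty$ and then $A\to\infty$ shows that $M_j\to0$ in probability.

The first $d-1$ centred coordinates thus converge in law to $\mathcal N(0,(1-\delta)I)$. Under the posterior they have law $\mathcal N(0,I)$. By data processing and lower semicontinuity, the lower limit of the KLD is at least $\frac{d-1}2\varphi(1-\delta)>0.0417(d-1)$. This is a contradiction. ∎

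### A.4 Proof of Proposition 4.1

**Networks as designs.** Take a connected electrical network with terminals $A,B$. Assign one coefficient to each vertex other than $B$, and set $e_B=0$. An edge $\{p,q\}$ of conductance $\kappa$ gives the row $\sqrt\kappa\,(e_p-e_q)$. Each draw of this row adds $\kappa$ to the conductance of the edge.

With $v=e_A$, the quantity $v^\top\Sigma_tv$ is the effective resistance between the terminals. Also, $\ell_t$ is $\kappa$ times the effective resistance across the edge drawn.

Fix $m\ge2$. A *chain* is a path of $m$ equal edges that meets the rest of the network only at its ends. Our schedules draw each chain edge once. At such a draw, every other edge of the chain has at least half the resistance of the drawn edge. Any other route between its endpoints passes through all these edges. So at every draw of a chain edge,

$$\ell_t\ge\frac{(m-1)/2}{1+(m-1)/2}=\frac{m-1}{m+1}. \tag{11}$$

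**Recursion.** We construct networks $N_j$ of resistance one, each with a finite schedule of draws. The schedule lowers the resistance to some $\alpha_j\le\frac12(0.9)^j$, and only its draws of chain edges change the resistance. For $N_0$, take a single chain.

Given $N_j$, put $\alpha=\alpha_j$ and introduce vertices $C,D$. Let the arms $AC$ and $DB$ be copies of $N_j$. Let the arms $AD$ and $CB$ be copies scaled to resistance $\alpha$. Join $C$ to $D$ by a bridge edge of small conductance. The schedule has three stages.

1. Run the schedules of $AC$ and $DB$. All four arms now have resistance $\alpha$.
2. Draw the bridge many times. It carries no current, so the resistance does not change.
3. Run the schedules of $AD$ and $CB$, lowering each to $\alpha^2$.

A draw that leaves the resistance of an arm unchanged also leaves the total resistance unchanged.

Let the initial conductance of the bridge tend to zero and its final conductance to infinity. The initial resistance tends to $(1+\alpha)/2$, and the final resistance to $2\alpha^2/(1+\alpha)$. Their ratio tends to $4\alpha^2/(1+\alpha)^2\le8\alpha/9$. Finite choices therefore give a ratio at most $0.9\alpha$, and rescaling gives $N_{j+1}$.

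For any continuation of the schedule of $N_j$, (11) gives

$$v^\top Uv=\sum_t\frac{v^\top(\Sigma_t-\Sigma_{t+1})v}{1+\ell_t}\le\frac{m+1}{2m}+\alpha_j,\qquad v^\top\Sigma_nv=1 .$$

**From $U$ to $V$.** Write the rows above as $z_i\in\mathbb R^{d-1}$. Let the columns of $O\in\mathbb R^{d\times(d-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Take the design with rows $Oz_i$ and one extra row $a\mathbf 1$, and the direction $Ov$.

Draws of the extra row contribute nothing in this direction. The other draws contribute to $U$ as before. Every diagonal entry of $\Lambda_t$ is at least $a^2$, so these draws have $\tilde\ell_t\le\max_i|z_i|^2/a^2$. Choosing $m$ and $j$ large, and then $a$ large, completes the proof. ∎

### A.5 Proof of Theorem 3.4

**The variational optimum.** Suppose the factors for $\beta$ have mean vector $m$ and variances $v_j$. Put

$$A=\mathrm{RSS}_t+(m-\hat\beta_t)^\top\Lambda_t(m-\hat\beta_t)+\sum_j(\Lambda_t)_{jj}v_j .$$

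The best factor for $\sigma^2$ is $\operatorname{InvGamma}(t/2,A/2)$. The best factors for $\beta$ with these moments are Gaussian, since Gaussians maximise entropy. Up to a constant, the evidence lower bound is then $-\frac t2\log A+\frac12\sum_j\log v_j$. This is concave in $(\log v_j)_j$. Its maximum has $m=\hat\beta_t$ and $(\Lambda_t)_{jj}v_j=A/t=\hat\sigma_t^2$, which gives (4).

**The variance recursion.** Under (4), the next residual is $\hat\sigma_t(T_t+\tilde\ell_t^{1/2}\xi_t)$. Here $T_t$ is Student with $t$ degrees of freedom and $\xi_t$ is standard normal. All these variables are independent of each other and of the stream. The residual sum of squares grows by the squared residual divided by $1+\ell_t$. With $D_t=t+1-d$,

$$\hat\sigma_{t+1}^2=\hat\sigma_t^2\Bigl(1+\frac{\zeta_t-1}{D_t}\Bigr),\qquad \zeta_t=\frac{(T_t+\tilde\ell_t^{1/2}\xi_t)^2}{1+\ell_t}.$$

We have $\ell_t,\tilde\ell_t\le\eta$ and $D_t\ge t/2$. Put $r_t=(1+\tilde\ell_t)/(1+\ell_t)$. Given the stream, the $\zeta_t$ are independent. They have mean $r_t+O(1/t)$, variance $2+O(\eta)$ and uniformly bounded fourth moments. Define

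$$Z=\sqrt{\frac n2}\sum_{t\ge n}\frac{\zeta_t-\mathbb E[\zeta_t\mid\text{stream}]}{D_t}.$$

Since $n\sum_tD_t^{-2}=1+O(\eta)$, we have $\mathbb EZ^2\le C$. If $\eta\to0$ then $n\to\infty$, and Lyapunov's theorem, applied given the stream, gives the normal limit.

Almost surely $r_t-1=O(1/t)$ as $t\to\infty$. Also, $|\log(1+x)-x|\le x^2$ for $x\ge-1/2$. Hence $\log\hat\sigma_t^2$ converges almost surely, and the quadratic errors have total mean $O(1/n)$.

Let $\bar r_t=\mathbb E[r_t\mid i_n,\dots,i_{t-1}]$. The variables $r_t-\bar r_t$ are martingale differences bounded by $2\eta$. We conclude that

$$\log\frac{\sigma_\infty^2}{\hat\sigma_n^2}=\sum_{t\ge n}\frac{\bar r_t-1}{D_t}+\sqrt{\frac2n}\,Z+R_0,\qquad \mathbb E|R_0|\le C(\eta n^{-1/2}+n^{-1}). \tag{12}$$

One lemma handles both kinds of leverage in $\bar r_t$.

**Lemma A.1.** *Let $Q_1,\dots,Q_n$ be positive semidefinite $d\times d$ matrices with $\sum_iQ_i=I$ and $\operatorname{tr}Q_i\le\eta\le1$. Put $s=n/t$ and $L_i=\operatorname{tr}\bigl[Q_i(\sum_kw_{t,k}Q_k)^{-1}\bigr]$. Under the ordinary bootstrap,*

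$$\mathbb E\,\frac1n\sum_i|L_i-s\operatorname{tr}Q_i|\le\eta^{3/2}s^{1/2}, \tag{13}$$

$$\mathbb E\,\Bigl|\frac1n\sum_iL_i-\frac dt-\frac{s^2(1-s)}n\sum_i\operatorname{tr}Q_i^2\Bigr|\le Cs\,(\eta^{5/2}+\eta n^{-1/2}). \tag{14}$$

*Proof.* Let $N=t-n$, so that $sN=n(1-s)$. For $k=1,\dots,N$, put $Y_k=Q_{i_{n+k-1}}-I/n$, and let $\Xi=s\sum_kY_k$. Then

$$s\sum_kw_{t,k}Q_k=I+\Xi\succeq sI,\qquad L_i=s\operatorname{tr}\bigl[Q_i(I+\Xi)^{-1}\bigr].$$

The $Y_k$ are independent and centred. As $d/n\le\eta$, they satisfy $\|Y_k\|\le\eta$ and $\mathbb EY_k^2\preceq\eta I/n$. Expanding powers of $\Xi$ and using $\operatorname{tr}(Y_1Y_2Y_1Y_2)\le\operatorname{tr}(Y_1^2Y_2^2)$ gives

$$\mathbb E\operatorname{tr}\Xi^2\le d\eta s,\qquad \mathbb E\operatorname{tr}\Xi^4\le s^4d\Bigl(\frac{N\eta^3}n+\frac{3N^2\eta^2}{n^2}\Bigr)\le4d\eta^2s^2 .$$

By Cauchy–Schwarz, $\mathbb E\operatorname{tr}|\Xi|\le d(\eta s)^{1/2}$ and $\mathbb E\operatorname{tr}|\Xi|^3\le2d(\eta s)^{3/2}$.

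Since $I+\Xi\succeq sI$, we have $|L_i-s\operatorname{tr}Q_i|\le\operatorname{tr}(Q_i|\Xi|)$. Summing over $i$ gives (13). For the same reason,

$$\Bigl|\frac1n\sum_iL_i-\frac sn\bigl(d-\operatorname{tr}\Xi+\operatorname{tr}\Xi^2\bigr)\Bigr|\le\frac1n\operatorname{tr}|\Xi|^3,$$

and the right side has mean at most $2s\eta^{5/2}$. The variable $\operatorname{tr}\Xi$ is centred with variance at most $n\eta^2$. Next,

$$\mathbb E\operatorname{tr}\Xi^2=s(1-s)\Bigl(\sum_i\operatorname{tr}Q_i^2-\frac dn\Bigr).$$

It remains to bound the variance of

$$\operatorname{tr}\Xi^2=s^2\Bigl(\sum_k\operatorname{tr}Y_k^2+2\sum_{k<l}\operatorname{tr}Y_kY_l\Bigr).$$

The summands are uncorrelated, and $\operatorname{tr}Y_k^2\le2\eta^2$. For independent uniform $i,i'$, the variable $\operatorname{tr}Y_1Y_2$ is the doubly centred version of $\operatorname{tr}Q_iQ_{i'}\in[0,\eta^2]$. Its second moment is therefore at most $\eta^2\,\mathbb E\operatorname{tr}Q_iQ_{i'}=\eta^2d/n^2$. Hence $\operatorname{Var}(\operatorname{tr}\Xi^2)\le6n\eta^2$, and (14) follows. ∎

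**Evaluating the drift.** Apply the lemma with $Q_i=\Lambda_n^{-1/2}x_ix_i^\top\Lambda_n^{-1/2}$, which gives $L_i=x_i^\top\Sigma_tx_i$. Apply it again with $Q_i=\operatorname{diag}(p_{i1},\dots,p_{id})$, which gives $\tilde L_i=x_i^\top S_tx_i$. We have

$$\bar r_t-1=\frac1n\sum_i\Bigl[(\tilde L_i-L_i)+L_i(L_i-\tilde L_i)+\frac{(\tilde L_i-L_i)L_i^2}{1+L_i}\Bigr].$$

Use (14) for the first term. The second differs from $s^2h_i(h_i-\tilde h_i)$ by at most $2\eta\bigl(|L_i-sh_i|+|\tilde L_i-s\tilde h_i|\bigr)$. The third is at most $\eta^2(s\eta+|L_i-sh_i|)$ in absolute value. With (13), this gives

$$\mathbb E|\bar r_t-1-g(s)|\le Cs^{1/2}(\eta^{5/2}+\eta n^{-1/2}),$$

where

$$g(s)=\frac{s^2(1-s)}n\sum_i\Bigl(\sum_jp_{ij}^2-h_i^2\Bigr)+\frac{s^2}n\sum_ih_i(h_i-\tilde h_i).$$

The errors can be summed in (12), because $\sum_{t\ge n}(n/t)^{1/2}/D_t\le C$. The coefficients of $g$ are $O(\eta^2)$, and $1/D_t=(1+O(\eta))/t$. Comparing the sum with an integral,

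$$\sum_{t\ge n}\frac{g(n/t)}{D_t}=\int_0^1\frac{g(s)}s\,ds+O(\eta^3)=B(X)+O(\eta^3).\qquad∎$$

### A.6 Proof of Theorem 4.2

**Part (i).** Let $G=\hat\sigma_n^2/\sigma^2$. It has a Gamma law with equal shape and rate. These equal $n/2$ under $q_n$ and $(n-d)/2$ under the posterior. Put $k(a)=\log(a^ae^{-a}/\Gamma(a))$. The logarithm of the ratio of the two densities is

$$k\Bigl(\frac n2\Bigr)-k\Bigl(\frac{n-d}2\Bigr)-\frac d2\varphi(G).$$

Since $S_n=\Sigma_n$, the conditional KLD for $\beta$ given $\sigma^2$ is $\frac d2\varphi(G)$. The joint KLD is therefore $k(n/2)-k((n-d)/2)$. Stirling's formula gives $k(a)=\frac12\log(a/2\pi)+O(1/a)$, which proves (i).

**Part (ii), and part (iii) for $\gamma=0$.** We have $G\sim\chi^2_{n-d}/(n-d)$, both under the posterior and under repeated sampling. So $-\sqrt{n/2}\log G$ is tight for every $\gamma<1$, and asymptotically standard normal if $\gamma=0$.

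For $\gamma=0$, Theorem 3.4 with $\eta=d/n$ gives

$$\sqrt{\frac n2}\log\frac{\sigma_\infty^2}{\hat\sigma_n^2}=-\frac{d^2}{6\sqrt2\,n^{3/2}}\bigl(1+o_p(1)\bigr)+Z+o_p(1).$$

This proves (ii). If $d/n^{3/4}\to\infty$, the left side tends to $-\infty$ in probability, and so does each of its fixed quantiles. These quantiles do not depend on the responses. Tightness of $\sqrt n\log G$ now gives both claims in (iii).

**Part (iv), and part (iii) for $\gamma>0$.** By the same tightness, it suffices to prove (iv). Write $h=d/n$, and let constants depend on $\gamma$. We have $\tilde\ell_t=d/t$, $\ell_t\le h$ and $(1-h)t\le D_t\le t$. The derivation of (12) and the bound $\mathbb EZ^2\le C$ therefore remain valid. We show that the drift in (12) has negative mean and concentrates.

Define

$$a_t=\mathbb E\frac{\ell_t}{1+\ell_t},\qquad \Delta_t=\mathbb E\frac{\ell_t(h-\ell_t)}{1+\ell_t}\in[0,1],$$

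so that $\mathbb E\ell_t=(1+h)a_t-\Delta_t$.

Expand $d=\operatorname{tr}(\Sigma_{t+1}\Lambda_{t+1})$ over observed and imputed rows, and take expectations. The observed rows contribute at most $n\,\mathbb E\ell_t$. By exchangeability, each imputed row contributes $\mathbb E\,\tilde x_t^\top\Sigma_{t+1}\tilde x_t=a_t$. Hence

$$(t+1-n)a_t\le d\le n\,\mathbb E\ell_t+(t+1-n)a_t=(t+1+d)a_t-n\Delta_t. \tag{15}$$

It follows that

$$\mathbb E\bar r_t=\Bigl(1+\frac dt\Bigr)(1-a_t)\le1+\frac{1-n\Delta_t}{t}.$$

Now let $2n\le t\le3n$. With probability at least $1-1/e$, the row $i_t$ has been drawn before, and then $\ell_t\le h/(1+h)$. By Cauchy–Schwarz, $1/\ell_t\le\tilde x_t^\top\Lambda_t\tilde x_t/d^2$, whose mean is $t/d\le3/h$. So $\ell_t\ge h/12$ with probability at least $3/4$. Both events hold with probability above $1/3$, which gives $\Delta_t\ge h^3/144$. Therefore

$$\sum_{t\ge n}\frac{\mathbb E\bar r_t-1}{D_t}\le-\frac{h^3}{1296}+O(1/n).$$

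For concentration, write $\bar r_t=(1+d/t)\,n^{-1}\sum_i(1+x_i^\top\Sigma_tx_i)^{-1}$. Adding one row to a precision matrix $\Lambda\succeq\Lambda_n$ lowers every $x_i^\top\Lambda^{-1}x_i$. The total decrease is at most one, because the change in $\Lambda_n^{1/2}\Lambda^{-1}\Lambda_n^{1/2}$ has rank one and norm at most one. Replacing one draw thus changes $\bar r_t$ by at most $4/n$. The Efron–Stein inequality gives $\operatorname{Var}\bar r_t\le Ct/n^2$.

The first inequality in (15), together with $\mathbb E\ell_t\le\min(1,2a_t)$, also gives $\mathbb E|\bar r_t-1|\le Cn/t$. Consequently

$$\sum_{t\ge n}\frac{\mathbb E|\bar r_t-\mathbb E\bar r_t|}{D_t}\le C\sum_{t\ge n}\frac1t\min\Bigl(\frac{\sqrt t}n,\frac nt\Bigr)=O(n^{-1/3}).$$

By (12), $\log(\sigma_\infty^2/\hat\sigma_n^2)\le-\gamma^3/1296+o_p(1)$, which proves (iv). ∎
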